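# Constellation Size in Information and Energy Transmission Designed from Noisy Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how many distinct symbols a codebook for simultaneous information and energy transmission (SIET) uses when it is optimized for a harvesting function fitted to $m$ samples. We assume a peak-limited input, a fixed channel, a fixed rate strictly between zero and capacity, and a harvesting function with $\lambda$ bounded derivatives. Measurement errors are Gaussian, and the fit is by piecewise-polynomial least squares on about $m^{1/(2\lambda+1)}$ cells. For the additive white Gaussian noise (AWGN) channel, the exact optimizer has at most $(\frac{\lambda}{2\lambda+1}+o(1))\frac{\log m}{\log\log m}$ mass points with high probability, and some fixed harvesting functions attain this bound. No scheme that guarantees the same energy loss over the class can use asymptotically fewer points, even if it knows the harvesting function. For a family of additive channels of finite smoothness, including Laplace noise, we find the exact worst-case order of the number of cells that the optimizer occupies.

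## I. Introduction

In SIET, a single signal delivers both a message and power, and the best tradeoff is found by optimizing the input distribution [1]. Seo and Varshney [2] observed that the harvesting function in this optimization is often known only through experiments. For Sobolev harvesting functions, they showed that optimizing against a reconstruction loses little energy. Seo and Kim [3] treated functions of bounded variation, excluding inputs with point masses.

These works bound the performance of the resulting codebook but do not describe it. In particular, a transmitter must generate every symbol in the support of the input distribution, so it is natural to ask how large that support is.

For a known, explicit objective, Smith's analyticity argument [4] shows that the support is finite. It has been extended to many channels and costs [5] and to a nonlinear rectifier model [6], and made quantitative by counting zeros [7]. A reconstruction from samples, however, has polynomially many pieces, and counting zeros piece by piece gives only a polynomial bound. Other work asks for the smallest *approximately* optimal constellation [8]–[10]. For example, approximating Gaussian mixtures with means in a fixed interval to accuracy $\epsilon$ takes $\Theta(\log\epsilon^{-1}/\log\log\epsilon^{-1})$ components in the worst case [9]. Such results do not limit the size of an exact optimizer.

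We show that measurement noise limits it. On the AWGN channel with noiseless samples, the conservative design of [2] may use all $m$ sample points. With Gaussian measurement errors and a piecewise-polynomial fit, the optimizer uses $O(\log m/\log\log m)$ points with high probability, and we find the sharp constant. It coincides with the best constant that any scheme with the same energy guarantee can have over the Sobolev class. For channels of finite smoothness, the worst-case number of occupied cells is polynomial in $m$, and we find its order, including the logarithmic factor. Throughout, the channel and the rate are fixed.

The closest results we know concern maximum likelihood for Gaussian mixtures. Polyanskiy and Wu [11] proved a logarithmic bound on the number of atoms for subgaussian data. Jiang [12] used random weights and the curvature of the value function to bound that number by a constant multiple of an effective dimension, plus a logarithmic term. Our upper bounds also rest on curvature. We control it by Gaussian integration by parts [13], as in the analysis of perturbed-leader algorithms [14]. For the AWGN channel this loses no constant factor, and we prove matching lower bounds.

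Sec. II sets up the model, and Sec. III gives three lemmas. Secs. IV and V treat the AWGN channel and channels of finite smoothness, and Sec. VI concludes.

## II. Problem Formulation

As in [2], the input alphabet is $\mathcal X=[0,1]$. The harvesting function $\beta$ belongs to
$$\Gamma^K=\{f\in\mathcal W^\lambda_\infty(\mathcal X):\|f^{(r)}\|_\infty\le K,\ 0\le r\le\lambda\},$$
where $\lambda\ge1$ is an integer. Let $W_x$ and $PW$ be the output laws under input $x$ and input distribution $P$. Let $I(P)$ be the mutual information in nats, with maximum $C_{\sf max}$ attained at $P_{\sf max}$. The energy-capacity function is
$$B_f(R)=\max_{P:\,I(P)\ge R}\int f\,dP .$$
We fix $0<R<C_{\sf max}$. The letters $c$ and $A$ denote positive constants that may change from line to line and never depend on $m$.

### A. Channels

The AWGN channel is $Y=aX+N$, with $a>0$ fixed and $N$ standard normal. For the second family, let $\|f\|_{(s)}$ be the norm of $\mathcal W_2^s(\mathbb R)$, and let $\|\nu\|_{(-s)}=\sup\{\int f\,d\nu:\|f\|_{(s)}\le1\}$.

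**Definition 1.** The channel $Y=X+N$ has *order* $s\in\{1,2,\dots\}$ if the noise density $\phi$ satisfies $\phi(y+u)\le A\phi(y)$ for all $y$ and $|u|\le1$, and
$$\int\frac{(\nu*\phi)^2}{\phi}\,dy\asymp\|\nu\|_{(-s)}^2$$
uniformly over signed measures $\nu$ on $\mathcal X$.

Laplace noise has order $2$, and a sum of $r$ i.i.d. Laplace variables has order $2r$. Without the weight $1/\phi$, this follows from Plancherel's identity. The weight changes only the constants, because outside $[0,1]$ the functions $\nu*\phi$ lie in a fixed finite-dimensional subspace of $L_2(dy/\phi)$.

Define
$$i_P(x)=D(W_x\|PW),\qquad H_P(\nu)=\int\Big(\frac{d(\nu W)}{d(PW)}\Big)^2d(PW).$$
We will use the standard relations
$$I(P')=\int i_P\,dP'-D(P'W\|PW),\qquad D(P'W\|PW)\le H_P(P'-P).\tag{1}$$
In both families, $i_P(x)$ and $dW_x/d(PW)\in L_2(PW)$ are continuous in $x$. Hence the concave function $I$ is weakly continuous. For a channel of order $s$, all output densities are comparable to $\phi$, so
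$$H_P(\nu)\asymp\|\nu\|_{(-s)}^2,\qquad D(P'W\|PW)\asymp\|P'-P\|_{(-s)}^2.\tag{2}$$

### B. Sampling and Designs

We observe $\beta$ at the points $i/(m-1)$, $0\le i<m$, with independent $\mathcal N(0,\sigma^2)$ errors, where $\sigma>0$. Let $m=Jq+1$ for integers $J,q$, and let $m\to\infty$ with
$$J\asymp m^\kappa,\qquad \frac1{2\lambda+3}<\kappa<1 .$$
On each cell $\mathcal X_j=[j/J,(j+1)/J]$, fit a polynomial of degree at most $\lambda$ to the first $q$ samples by least squares. The result $\hat\beta_m$ is the partitioning estimate [15], a blockwise counterpart of the local polynomial estimate in [2].

We treat the cells as disjoint compact sets, so a shared endpoint occurs twice and $\hat\beta_m$ is continuous. In the optimization, this amounts to using the larger fitted value at such a point.

Let $p_0=1,p_1,\dots,p_\lambda$ be the orthonormal polynomials of the uniform distribution on $\{0,\frac1q,\dots,\frac{q-1}q\}$. They converge to the shifted Legendre polynomials as $q\to\infty$. Then $\hat\beta_m=\bar\beta_m+\xi$, where $\bar\beta_m=\mathbb E\hat\beta_m$ and
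$$\xi=\sum_{j,r}Z_{jr}e_{jr},\qquad e_{jr}(x)=\eta\,p_r(Jx-j)\mathbf 1_{\mathcal X_j}(x),\qquad \eta=\frac\sigma{\sqrt q}\asymp m^{-\frac{1-\kappa}2},$$
with i.i.d. standard normal $Z_{jr}$. Thus $\mathbb E\|\xi\|_\infty=O(\eta\sqrt{\log m})$.

By Taylor's theorem, $\|\bar\beta_m-\beta\|_\infty=O(J^{-\lambda})$ on $\Gamma^K$. If $\beta^{(\lambda+1)}$ is also bounded, then
$$\|\bar\beta_m-\beta\|_\infty=O(J^{-\lambda-1})=o\big(\eta/\sqrt{\log m}\big).\tag{3}$$

A *design* is any maximizer $P$ in $B_{\hat\beta_m}(R)$. Its true energy loss satisfies
$$B_\beta(R)-\int\beta\,dP\le2\|\hat\beta_m-\beta\|_\infty=O_{\mathbb P}\big(J^{-\lambda}+\eta\sqrt{\log m}\big),\tag{4}$$
where $O_{\mathbb P}$ denotes a bound in probability. The *balanced* choice $\kappa=1/(2\lambda+1)$ gives $J^{-\lambda}\asymp\eta\asymp m^{-\lambda/(2\lambda+1)}$.

Let $\mathsf{size}(P)\le\infty$ be the number of points of $[0,1]$ in the support of $P$. Let $\mathsf{cells}(P)$ be the number of cells of positive probability. All probabilistic bounds below hold for all designs simultaneously.

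### C. Matched Harvesting Functions

Our lower bounds use cost matching [16]. Suppose $I(P^*)=R$ and $i_{P^*}$ is smooth. Put
$$\beta_{P^*}=K/2-\gamma\,i_{P^*},$$
where $\gamma>0$ satisfies $\gamma\|i_{P^*}^{(r)}\|_\infty\le K/4$ for $0\le r\le\lambda$. Then $\beta_{P^*}\in\Gamma^K$. By (1),
$$\int\beta_{P^*}\,d(P^*-P)\ge\gamma D(PW\|P^*W)\qquad\text{whenever }I(P)\ge R.\tag{5}$$
In particular, $P^*$ is optimal for $\beta_{P^*}$.

## III. Optimality and Measurement Noise

The first lemma is the usual Kuhn–Tucker condition.

**Lemma 2.** For every design $P$ there is a $\tau$ with $0\le\tau\le2\|\hat\beta_m\|_\infty/(C_{\sf max}-R)$ such that
$$\hat\beta_m(x)+\tau i_P(x)\le B_{\hat\beta_m}(R)+\tau R$$
for all $x$, with equality on the support of $P$.

*Proof:* Let $-\tau$ be a supergradient at $R$ of the concave, nonincreasing function $B_{\hat\beta_m}$. Comparing the rates $R$ and $C_{\sf max}$ bounds $\tau$. The design maximizes $\int\hat\beta_m\,dP'+\tau I(P')$ over all $P'$, with value $B_{\hat\beta_m}(R)+\tau R$. Differentiating along $(1-t)P+t\delta_x$ with (1) gives the inequality. Integrating it against $P$ gives equality on the support. ∎

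Call a signed measure $\nu$ *neutral* for $P$ if it is carried by finitely many support points of $P$ and $\int d\nu=\int i_P\,d\nu=0$. Its local moment vectors are
$$\boldsymbol\mu_j(\nu)=\Big(\int_{\mathcal X_j}p_r(Jx-j)\,d\nu\Big)_{r=0}^\lambda .$$
The next lemma says that a design is unlikely to admit a rearrangement of mass that the channel can barely detect.

**Lemma 3.** There are random variables $S_j\ge0$ with $\mathbb E\sum_jS_j=O(\eta\sqrt{\log m})$, uniformly in $\beta$, such that the following holds almost surely. For every design $P$, every neutral $\nu$ and every $j$,
$$\eta^2|\boldsymbol\mu_j(\nu)|^2\le\omega\,H_P(\nu)\,S_j,\qquad\text{where }\ \omega=\frac{4\|\hat\beta_m\|_\infty}{C_{\sf max}-R}.$$

*Proof:* Let $V(z)=B_f(R)$ for $f=\bar\beta_m+\sum z_{jr}e_{jr}$. This function is convex and Lipschitz. With $\mathbf u_{jr}$ the coordinate vectors, define
$$S_{jr}=\liminf_{t\to0}\frac{V(Z+t\mathbf u_{jr})+V(Z-t\mathbf u_{jr})-2V(Z)}{t^2},\qquad S_j=\sum_rS_{jr}.$$
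The quotients are nonnegative. Applying Fatou's lemma and moving the differences onto the Gaussian density gives
$$\mathbb E\sum_{j,r}S_{jr}\le\sum_{j,r}\mathbb E[(Z_{jr}^2-1)V(Z)]=\frac d{du}\mathbb EV(uZ)\Big|_{u=1}\le\mathbb E\|\xi\|_\infty .$$
The last step uses $|V(uZ)-V(Z)|\le|u-1|\,\|\xi\|_\infty$.

Now fix a design $P$ and write $e=e_{jr}$. Suppose first that $\nu$ has a bounded density with respect to $P$ and annihilates $1$ and $i_P$. For small $t$, the measures $P\pm t\nu$ are distributions, and (1) gives $I(P\pm t\nu)\ge R-t^2H_P(\nu)$. Put
$$\theta=\frac{t^2H_P(\nu)}{C_{\sf max}-R},\qquad P_\pm=(1-\theta)(P\pm t\nu)+\theta P_{\sf max}.$$
By concavity, $I(P_\pm)\ge R$. Using $P_\pm$ as inputs for the functions $\hat\beta_m\pm te$ gives
$$V(Z+t\mathbf u_{jr})+V(Z-t\mathbf u_{jr})-2V(Z)\ge2(1-\theta)t^2\int e\,d\nu-4\theta\|\hat\beta_m\|_\infty .$$
Hence $S_{jr}\ge2\int e\,d\nu-\omega H_P(\nu)$. Applying this to all real multiples of $\nu$ yields
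$$\Big(\int e\,d\nu\Big)^2\le\omega H_P(\nu)S_{jr}.\tag{6}$$

For a neutral $\nu$, replace each unit point mass by $P$ conditioned on a shrinking neighborhood of that point. Restore $\int i_P\,d\nu=0$ by subtracting a vanishing multiple of $(i_P-I(P))\,dP$. No correction is needed if $i_P$ is $P$-a.e. constant. By continuity, (6) passes to the limit. Summing over $r$ completes the proof. ∎

For the lower bounds we need the i.i.d. cell maxima $M_j=\max_{\mathcal X_j}\xi/\eta$. Let $F(t)=\mathbb P[M_j>t]$ and $v=\max_{[0,1]}\sum_rp_r^2$, so that $1\le v\le A$. The following is proved in the Appendix.

**Lemma 4.** Uniformly in $m$, $\log F(t)\sim-t^2/(2v)$ as $t\to\infty$. Moreover, $F$ is continuous on $(0,\infty)$, and there is a constant $t_0>0$ such that
$$F(t')\le e^{-(t'^2-t^2)/(4v)}F(t)\qquad\text{for }t'\ge t\ge t_0 .$$

## IV. Constellation Size for the AWGN Channel

The relevant scale in this section is
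$$k^*(\epsilon)=\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)},\qquad\text{so that}\quad k^*(\eta)\sim\frac{1-\kappa}2\,\frac{\log m}{\log\log m}.$$
We first collect three facts, proved in the Appendix. The first two are standard moment comparisons; see [17].

**Lemma 5.** For the AWGN channel, the following hold.

1. If $P$ has mean $\bar x$, then $H_P(\nu)\le e^{a^2/2}\sum_{r\ge0}\frac{a^{2r}}{r!}\big(\int(x-\bar x)^rd\nu\big)^2$.
2. For $r\ge1$, $\big|\int x^rd(P-P')\big|\le A^r\sqrt{r!\,D(PW\|P'W)}$.
3. Each derivative of $i_P$ is bounded on $[0,1]$ uniformly in $P$. The number of zeros of $i_P^{(\lambda+1)}$ in $[0,1]$ is bounded uniformly over $P$ with $I(P)\ge R$.

We also need inputs of rate exactly $R$. Fix $\theta_0>0$ with
$$\theta_0a^2/2<R<(1-\theta_0)(R+C_{\sf max})/2 .$$
Given any distribution $Q$ and any $P_1$ with $I(P_1)\ge(R+C_{\sf max})/2$, consider
$$P^*=\theta_0Q+(1-\theta_0)\big(\theta P_1+(1-\theta)\delta_0\big).\tag{7}$$
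At $\theta=0$, $I(P^*)\le\int D(W_x\|W_0)\,dP^*<R$. At $\theta=1$, concavity gives $I(P^*)>R$. We always choose $\theta$ so that $I(P^*)=R$.

In particular, for large $n$ we may take $Q$ uniform on $\{0,\frac1n,\dots,1\}$ and let $P_1$ be $P_{\sf max}$ rounded to this grid. Call the result $P_n^*$. It gives each grid point mass at least $\theta_0/(n+1)$. By Lem. 5, a single $\gamma$ works in (5) for all $P^*$.

### A. Noiseless Samples

Let $\Gamma(\beta,m)$ be the set of functions in $\Gamma^K$ that agree with $\beta$ at the sample points. The conservative design of [2] maximizes $\inf_{f\in\Gamma(\beta,m)}\int f\,dP$ subject to $I(P)\ge R$.

**Proposition 6.** For every large $m$ there is a $\beta\in\Gamma^K$ whose conservative design is unique and has $m$ mass points.

*Proof:* Take $P^*=P^*_{m-1}$ and $\beta=\beta_{P^*}$. Since $P^*$ is carried by the sample points, it guarantees energy $\int\beta\,dP^*$. Gaussian convolution is injective, so by (5) every other feasible input delivers strictly less under $\beta$. ∎

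### B. Noisy Samples

Noise rules out this behavior for every harvesting function.

**Theorem 7.** For the AWGN channel and each $\alpha>0$, every design satisfies
$$\mathsf{size}(P)\le(1+\alpha)\,k^*(\eta)$$
with probability tending to one, uniformly over $\beta\in\Gamma^K$.

*Proof:* We first bound the crowding of cells. If $\tau=0$ in Lem. 2, the support consists of maximizers of $\hat\beta_m$. Almost surely no fitted polynomial is constant, so each cell contains at most $\lambda$ support points.

If $\tau>0$ and a cell contains $\lambda+1+l$ support points, then Lem. 2 and Rolle's theorem give $l$ zeros of $i_P^{(\lambda+1)}$ inside that cell. By Lem. 5, the total excess over $\lambda+1$ points per cell is bounded.

In either case, deleting $O(1)$ support points leaves a set with at most $\lambda+1$ points per cell. Let it have $k+2$ points, where we may assume $k\ge1$. It carries a nonzero $\nu$ that annihilates $1,x,\dots,x^{k-1}$ and $i_P$. Put $\mu^2=\sum_j|\boldsymbol\mu_j(\nu)|^2$. This is positive, since polynomials of degree $\lambda$ interpolate any values at $\lambda+1$ points.

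In each cell, interpolate $(x-\bar x)^r$ at the retained points. By Newton's formula, the interpolant has degree at most $\lambda$ and is bounded by $(\lambda+1)r^\lambda$ on the cell. Expanding it in the orthonormal basis gives, for $r\ge k$,
$$\Big|\int(x-\bar x)^rd\nu\Big|\le Ar^\lambda\sum_j|\boldsymbol\mu_j(\nu)|\le Ar^\lambda\sqrt{k+2}\,\mu .$$
The moments with $r<k$ vanish, so Lem. 5 gives $H_P(\nu)\le A^k\mu^2/k!$. Summing Lem. 3 over $j$ and cancelling $\mu^2$, we obtain
$$k!\le A^k\,\omega\,\eta^{-2}\sum_jS_j .$$
By Markov's inequality, $\omega\le A$ and $\sum_jS_j\le\eta\log m$ with probability tending to one, uniformly in $\beta$. On this event,
$$k\log k-O(k)\le\log(1/\eta)+\log\log m,$$
which implies $k\le(1+o(1))k^*(\eta)$. ∎

A scheme built to minimize the constellation cannot do better in the worst case.

**Theorem 8.** Consider the AWGN channel and fix $\alpha\in(0,1)$. For all sufficiently small $\epsilon$, there is a $\beta\in\Gamma^K$ such that every $P$ with $I(P)\ge R$ and $\int\beta\,dP\ge B_\beta(R)-\epsilon$ has $\mathsf{size}(P)>(1-\alpha)k^*(\epsilon)$.

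*Proof:* Let $n=\lfloor(1-\alpha)k^*(\epsilon)\rfloor$. Then
$$A^n\sqrt{n!\,\epsilon}\le\epsilon^{\alpha/2-o(1)}.\tag{8}$$
Take
$$\beta(x)=\beta_{P_n^*}(x)-\tfrac K4(2\pi n)^{-\lambda}\sin^2(\pi nx),$$
which belongs to $\Gamma^K$. By (5), any $P$ as in the statement satisfies
$$\gamma D(PW\|P_n^*W)+\tfrac K4(2\pi n)^{-\lambda}\int\sin^2(\pi nx)\,dP\le\epsilon .$$
In particular, the mean distance to the grid under $P$ is at most $An^{\lambda/2}\sqrt\epsilon$.

Suppose $\mathsf{size}(P)\le n$. Rounding $P$ to the grid then leaves some grid point $l/n$ without mass. Let $g$ be the polynomial of degree $n$ that equals one there and zero at the other grid points. The absolute values of its coefficients sum to at most $2^nn^n/(l!(n-l)!)\le(4e)^n$.

Comparing $P$ with its rounding gives $|\int g\,dP|\le A^n\sqrt\epsilon$. Together with Lem. 5, this yields
$$\frac{\theta_0}{n+1}\le\int g\,dP_n^*\le A^n\sqrt{n!\,\epsilon},$$
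which contradicts (8) for small $\epsilon$. ∎

For the balanced choice of $\kappa$, (4) bounds the loss by $\epsilon=\eta\log m$ with high probability, and $k^*(\epsilon)\sim k^*(\eta)$. Thms. 7 and 8 therefore show that the design has asymptotically the smallest worst-case size compatible with this guarantee, namely
$$\Big(\frac{\lambda}{2\lambda+1}+o(1)\Big)\frac{\log m}{\log\log m}.$$

The function in Thm. 8 depends on $\epsilon$. We next show that the bound is also attained by a single analytic function. A $k$-point Gauss quadrature matches $2k-1$ moments, so counting moments alone would lose a factor of two. We recover this factor by showing that the noise confines the mass points to a few cells.

**Theorem 9.** For the AWGN channel there is an analytic $\beta\in\Gamma^K$, independent of $m$, whose designs satisfy $\mathsf{size}(P)/k^*(\eta)\to1$ in probability.

*Proof:* Let $L_r$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $\|L_r\|_\infty=\sqrt{2r+1}$ and $\|L_r'\|_\infty=O(r^3)$, and their coefficients are at most $A^r$ in absolute value. Let $U_1,U_2,\dots$ be i.i.d. uniform on $[-1,1]$ and independent of the measurements. In (7), take $P_1=P_{\sf max}$ and let $Q$ have density
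$$1+\sum_{r\ge1}\frac{U_r}{10r^2}L_r\ \ge\ \frac12 .$$
We prove the claim for $\beta=\beta_{P^*}$ and almost every $U$. All estimates below are uniform in $U$.

Fix $\alpha\in(0,\frac12)$ and set
$$b=\tfrac12\min\{\kappa,\ \alpha(1-\kappa)/4\},\qquad\zeta=b\alpha/6,\qquad t=\sqrt{2v(1-2\zeta)\log J}.$$
Call a cell *high* if $M_j>t$. By Lem. 4, both $F(t)$ and $F(t+1)$ equal $J^{-1+2\zeta+o(1)}$. Hence the following event $\mathcal E_m$, which does not involve $U$, has probability tending to one:

- $\|\xi\|_\infty\le\eta\log m$;
- at most $J^{3\zeta}$ cells are high;
- every run of $\lfloor J^{1-\zeta}\rfloor$ consecutive cells contains one with $M_j>t+1$.

We work on $\mathcal E_m$ with $m$ large.

*Step 1: All support points lie in high cells.* With $\tau$ from Lem. 2, put
$$G=B_{\hat\beta_m}(R)+\tau R-\tau i_P-\beta .$$
Then $G\ge\hat\beta_m-\beta$, with equality on the support of $P$. Since $\int i_P\,dP^*\ge R$ by (1),
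$$\int G\,dP^*\le B_{\hat\beta_m}(R)-B_\beta(R)\le\|\hat\beta_m-\beta\|_\infty .$$
The measure $P^*$ dominates $\theta_0/2$ times Lebesgue measure, so these two bounds give $\|G\|_1=O(\eta\log m)$.

By Lem. 5, each derivative of $G$ is uniformly bounded. Taylor expansion on intervals of length $h\le1$ and equivalence of norms on polynomials give, for each fixed $r\ge2$,
$$\|G'\|_\infty\le A_r\big(h^{-2}\|G\|_1+h^{r-1}\|G^{(r)}\|_\infty\big).$$
Taking $h=J^{-\zeta/3}$ and $r$ large yields $\|G'\|_\infty=o(\eta J^\zeta)$. Thus $G$ varies by $o(\eta)$ along any run.

For a support point $x$, choose $x'$ in a common run with $\xi(x')>\eta(t+1)$. By (3),
$$\xi(x)\ge G(x)-o(\eta)\ge G(x')-o(\eta)\ge\xi(x')-o(\eta)>\eta t .$$

*Step 2: Few high cells cannot reproduce the moments of $P^*$.* Let $n=\lfloor(1-\alpha)k^*(\eta)\rfloor$ and $k=\lfloor(1-2\alpha)k^*(\eta)\rfloor$, and suppose $\mathsf{size}(P)\le k$. By (4) and (5), $D(PW\|P^*W)=O(\eta\log m)$. Lem. 5 and (8) then give
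$$\Big|\int L_r\,d(P-P^*)\Big|\le\eta^{\alpha/2-o(1)},\qquad1\le r\le n .$$
Moving each mass point to the left endpoint of its cell changes these integrals by $O(n^3/J)$.

Solving for the $U_r$ in (7), we find that $(U_1,\dots,U_n)$ is within Euclidean distance $m^{-b}$ of the span of at most $k+2$ vectors $(r^2\int L_r\,d\pi)_{r=1}^n$. Here $\pi$ ranges over $P_{\sf max}$, $\delta_0$, and point masses at the left endpoints of at most $k$ high cells. There are at most $m^{3\zeta k}$ such spans, and they do not depend on $U$.

A uniform point of $[-1,1]^n$ is within $m^{-b}$ of a given subspace of dimension at most $k+2$ with probability at most
$$2^{-n}(2\sqrt n)^{k+2}(2m^{-b})^{n-k-2}.$$
Since $n^n=m^{O(1)}$, the probability that $\mathcal E_m$ holds and $U$ is this close to one of the spans is at most
$$m^{O(1)-(b\alpha-3\zeta)k^*(\eta)}=m^{O(1)-b\alpha k^*(\eta)/2}.$$
This is summable in $m$. Therefore, for almost every $U$, the conditional probability of this event tends to zero. Letting $\alpha$ decrease to zero along a sequence and applying Thm. 7 completes the proof. ∎

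## V. Channels of Finite Order

A less smooth noise density lets the receiver resolve finer features of the input, and the design becomes larger. Here we count occupied cells, and make no claim that the design is discrete within a cell.

We will use the following consequence of Taylor's theorem. If $\nu$ is carried by an interval $\mathcal I$ of length $h$ and annihilates polynomials of degree less than $s$, then
$$\Big|\int f\,d\nu\Big|\le h^{s-1/2}\,|\nu|(\mathcal I)\,\|f^{(s)}\|_{L_2(\mathcal I)}.\tag{9}$$

**Theorem 10.** Let the channel have order $s$, and put
$$k_m=\min\Big\{J,\ \big(\sqrt{\log m}/\eta\big)^{1/(2s)}\Big\}.$$

1. Uniformly over $\beta\in\Gamma^K$, designs satisfy $\mathsf{cells}(P)/k_m=O_{\mathbb P}(1)$.
2. There is a $\beta\in\Gamma^K$, independent of $m$, whose designs also satisfy $k_m/\mathsf{cells}(P)=O_{\mathbb P}(1)$.

*Proof:* For the first claim, let $n=\mathsf{cells}(P)\le J$, and assume $n\ge2(s+2)$. Pick one support point in each occupied cell, and form $\lfloor n/(s+2)\rfloor$ disjoint groups of $s+2$ consecutive points. At least half of the groups have diameter $O(1/n)$.

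Each such group carries a $\nu$ that annihilates $i_P$ and all polynomials of degree less than $s$, with weights of unit Euclidean norm. By (2) and (9), $H_P(\nu)\le An^{1-2s}$. Since $p_0=1$, Lem. 3 gives $\omega\sum_jS_j\ge c\eta^2n^{2s-1}$, where the sum is over the cells of the group. Adding over groups,
$$c\,\eta^2n^{2s}\le\omega\sum_jS_j=O_{\mathbb P}\big(\eta\sqrt{\log m}\big).$$
This proves the first claim.

For the second claim, choose $P^*$ with a density $\rho\in C_c^\infty(0,1)$ and $I(P^*)=R$. This is possible because such distributions form a convex, weakly dense set. Every derivative of $\rho*\phi$ is bounded by a multiple of $\rho*\phi$, so $i_{P^*}$ is smooth. Take $\beta=\beta_{P^*}$ and write $\Delta=\|P-P^*\|_{(-s)}$. We bound the optimal estimated energy from both sides to show that $\Delta$ is small.

*Step 1: Choice of a noise level.* There is an integer $b$, depending only on $s$, with the following property. Any points $u_l\in[\frac{l-1}b,\frac lb]$, $1\le l\le b$, admit weights in $[0,2/b]$ that integrate all polynomials of degree less than $2s$ exactly over $[0,1]$. To see this, seek weights $(1+g(u_l))/b$ with $g$ such a polynomial. As $b\to\infty$, the matrix of the linear system for $g$ tends to a nonsingular Gram matrix and its right side tends to zero, uniformly in the points.

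Let $k=\lfloor c_0k_m\rfloor$, where $c_0>0$ is small enough that $c_0\le1/(4b)$ and $c_0\le F(t_0)$ for all $m$. Choose $t\ge t_0$ with $F(t)=k/J$. By Lem. 4, $t\asymp\sqrt{\log(J/k)}$. If $\kappa>1/(4s+1)$, then $t\asymp\sqrt{\log m}$. Otherwise $\eta=O(J^{-2s})$. In both cases, using (3),
$$\eta/t=O(k^{-2s}),\qquad\|\bar\beta_m-\beta\|_\infty=O(k^{-2s}).\tag{10}$$

Let $M^*$ be the maximum of $M_j$ over any fixed set of at least $J/(2bk)$ cells. Then
$$\mathbb E(M_j-t)_+^r\le A\frac kJ\,t^{-r}\quad(r=1,2),\qquad\mathbb E(t-M^*)_+\le\frac At.\tag{11}$$
The first bound follows from $F(t+u)\le e^{-ut/(2v)}k/J$. For the second, Lem. 4 gives
$$\mathbb P[M^*\le t-u]\le\exp\big(-e^{ut/(4v)}/(2b)\big),\qquad0\le u\le t-t_0 .$$
This integrates to $O(1/t)$, and the remaining term satisfies $\mathbb E(t_0-M^*)_+\le Ae^{-cJ/k}=O(1/t)$.

*Step 2: A competing input.* Divide $[0,1]$ into $k$ equal windows and each window into $b$ equal parts. Each part contains at least $J/(2bk)$ whole cells. Choose a point maximizing $\xi$ over those cells.

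The rescaled weights of Step 1 define a positive measure $\pi$ on the chosen points. On each window, $\pi$ agrees with Lebesgue measure on polynomials of degree less than $2s$. Let $P'$ be $\rho\,d\pi$, normalized to a distribution.

Taylor's theorem gives $\int f\rho\,d\pi=\int f\,dP^*+O(k^{-2s})$ for $f=1$, $\beta$ and $i_{P^*}$. Applying (9) to $f\rho$ on each window, followed by the Cauchy–Schwarz inequality, gives $\|P'-P^*\|_{(-s)}=O(k^{-s})$. By (1) and (2), $I(P')\ge R-O(k^{-2s})$. Mixing in a fraction $O(k^{-2s})$ of $P_{\sf max}$ therefore makes $P'$ feasible.

Each mass of $P'$ is $O(1/k)$, so (11) gives $\int\xi\,dP'\ge\eta t-O_{\mathbb P}(\eta/t)$. With (10), we conclude that
$$B_{\hat\beta_m}(R)\ge B_\beta(R)+\eta t-O_{\mathbb P}(k^{-2s}).\tag{12}$$

*Step 3: The design is close to $P^*$.* Fix $\psi\in C_c^\infty(\mathbb R)$ with $\psi\ge\mathbf 1_{[0,1]}$, and put
$$g(x)=\sum_j(M_j-t)_+\,\psi\big(k(x-j/J)\big).$$
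Then $\xi\le\eta(t+g)$. Only $O(J/k)$ independent terms contribute at any $x$, so (11) gives $\mathbb E|g^{(r)}(x)|^2\le Ak^{2r}/t^2$ for $0\le r\le s$. By (10),
$$\eta\int g\,dP\le\eta\int g\,dP^*+\eta\|g\|_{(s)}\Delta=O_{\mathbb P}(k^{-2s})+O_{\mathbb P}(k^{-s})\,\Delta .$$
Also $\int\beta\,dP\le B_\beta(R)-c\Delta^2$ by (2) and (5). Hence
$$B_{\hat\beta_m}(R)\le B_\beta(R)+\eta t-c\Delta^2+O_{\mathbb P}(k^{-s})\,\Delta+O_{\mathbb P}(k^{-2s}).$$
Comparison with (12) cancels the term $\eta t$ and yields $\Delta=O_{\mathbb P}(k^{-s})$.

*Step 4: Closeness requires many cells.* Fix an interval $\mathcal I$ on which $\rho\ge c$, and suppose $n=\mathsf{cells}(P)\le|\mathcal I|J/4$. Split $\mathcal I$ into $4n$ equal open intervals. Each cell meets at most two of them, so at least $2n$ have no mass under $P$.

Let $f$ be the sum of rescaled copies of a fixed nonnegative smooth bump, one in each empty interval. Then $\int f\,d(P^*-P)\ge c$ and $\|f\|_{(s)}\le An^s$, so $\Delta\ge cn^{-s}$. Thus in all cases
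$$\mathsf{cells}(P)\ge c\min\{J,\Delta^{-1/s}\},$$
and Step 3 proves the second claim. ∎

For the balanced choice of $\kappa$, Thm. 10 has a transition at $\lambda=2s$. With Laplace channel noise, for example, the worst-case number of occupied cells has order
$$m^{\lambda/(8\lambda+4)}(\log m)^{1/8}\qquad\text{for }\lambda\le3,$$
which is a vanishing fraction of all cells. For $\lambda\ge4$ it has order $J$.

## VI. Conclusion

We have determined the worst-case size of a SIET design built from noisy samples. On the AWGN channel, a fit with noise level $\eta$ produces $(1+o(1))\log\eta^{-1}/\log\log\eta^{-1}$ mass points in the worst case. With the balanced fit, this is asymptotically the least possible for the energy guarantee, although the optimization contains no sparsity penalty. On a channel of order $s$, the worst-case number of occupied cells has order $(\sqrt{\log m}/\eta)^{1/(2s)}$, capped by the number of cells.

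The proofs use Gaussian measurement errors and a blockwise fit. They do not cover the sliding-window estimator of [2] or a signal-to-noise ratio that grows with $m$. Those extensions, and the leading constant in Thm. 10, remain open.

## Appendix

*Proof of Lem. 4:* Write $M_j=h(Z_{j0},\dots,Z_{j\lambda})$. The function $h$ is positively homogeneous, is at most $\sqrt v\,|z|$, and is at least a linear form of norm $\sqrt v$. Normal and chi-square tail estimates give the first claim. Homogeneity implies that level sets $\{h=t\}$ with $t>0$ are null, so $F$ is continuous there.

The set $\{h>t'\}$ is the dilation of $\{h>t\}$ by $t'/t$, and $|z|^2\ge t^2/v$ on the latter set. A change of variables gives
$$F(t')\le(t'/t)^{\lambda+1}e^{-(t'^2-t^2)/(2v)}F(t).$$
Since $\log(t'/t)\le(t'^2-t^2)/(2t^2)$, it suffices to take $t_0^2\ge2v(\lambda+1)$ for all $m$. ∎

*Proof of Lem. 5:* For the first claim, Jensen's inequality gives $d(PW)/dW_{\bar x}\ge e^{-a^2/2}$. Hence
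$$H_P(\nu)\le e^{a^2/2}\int\Big(\frac{d(\nu W)}{dW_{\bar x}}\Big)^2dW_{\bar x}=e^{a^2/2}\iint e^{a^2(x-\bar x)(x'-\bar x)}\,d\nu(x)\,d\nu(x').$$
Expanding the exponential proves the claim.

For the second claim, the Hermite polynomials satisfy
$$\mathbb E[\mathrm{He}_r(Y)\mid X=x]=(ax)^r,\qquad\mathbb E[\mathrm{He}_r(Y)^2\mid X=x]=\sum_l\binom rl^2l!\,(ax)^{2(r-l)}\le r!\,(1+a^2)^r .$$
Let $p,p'$ be the two output densities. Write $p-p'=(\sqrt p+\sqrt{p'})(\sqrt p-\sqrt{p'})$, apply the Cauchy–Schwarz inequality to $\int\mathrm{He}_r\,(p-p')$, and use $\int(\sqrt p-\sqrt{p'})^2\le D(PW\|P'W)$.

For the third claim, write
$$i_P(x)=\frac{a^2x^2}2-\mathbb E\,\Psi_P(ax+N),\qquad\Psi_P(y)=\log\int e^{auy-a^2u^2/2}\,dP(u).$$
Since $|\Psi_P(y)|\le a|y|+a^2/2$, the functions $i_P$ extend to entire functions that are locally bounded uniformly in $P$. This bounds their derivatives. By dominated convergence, weak convergence of $P$ implies locally uniform convergence of $i_P$.

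If the zero count were unbounded on the compact set $\{P:I(P)\ge R\}$, Hurwitz's theorem would give a $P$ in this set with $i_P^{(\lambda+1)}\equiv0$. Then $\mathbb E\,\Psi_P(ax+N)$ would be a polynomial in $x$. It is Lipschitz on $\mathbb R$, so it would be affine. But it is strictly convex, because $I(P)>0$ implies that $P$ is not a point mass. This is a contradiction. ∎
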